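\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Sampling Complexity of Active Community Detection in Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the symmetric stochastic block model (SBM) on $2n$ nodes with edge probabilities $a\ln n/n$ and $b\ln n/n$. When $D=(\sqrt a-\sqrt b)^2<1$, the graph does not determine the communities, and the labels of some nodes have to be queried. Gadde, En Gad, Avestimehr and Ortega gave upper and lower bounds on the number of queries that differ by a power of $n$. We close this gap and show that neither bound is tight. A sub-linear number of queries suffices if and only if $K=(a-b)\ln(a/b)>1$. In that case, exact recovery with high probability is possible if and only if the budget is $\omega(n^{s}(\ln n)^{-1/(2\theta_*)})$, for explicit constants $s$ and $\theta_*$, and we determine the optimal success probability at every budget up to $o(1)$. Asymptotically half of the nodes must be queried when $K=1$, and almost all of them when $K<1$. The results are proved for any fixed number of communities, with general sizes and positive connection rates. The lower bounds hold for fully adaptive algorithms. They are attained by a polynomial-time algorithm that makes a single batch of queries and knows neither the sizes nor the rates.
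\end{abstract}

\section{Introduction}

Community detection asks for the hidden group, or label, of each node of a network. Its limits are usually studied in the stochastic block model (SBM)~\cite{HLL}. In the symmetric SBM, each of $2n$ nodes receives one of two labels at random. Two nodes are joined with probability $a\ln n/n$ if their labels agree and $b\ln n/n$ otherwise, where $a>b>0$. The whole partition can be found from the graph asymptotically almost surely (a.a.s.) exactly when $D=(\sqrt a-\sqrt b)^2\ge1$~\cite{ABH,MNS}.

Gadde, En Gad, Avestimehr and Ortega~\cite{Gadde} considered the case $D<1$ with a learner that may query (or sample) the labels of $B$ nodes of its choice. Put $M=(a+b)/2$, $\Delta=(a-b)/2$ and $z_0=1/3+\sqrt{4M+1/9}$. Their main theorem states that $n^{1-\delta}$ samples suffice provided $4\Delta>z_0$, where
\begin{equation}\label{eq:old}
\delta=\frac{(4\Delta-z_0)^2}{2(2M+4\Delta-z_0)}.
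\end{equation}
They also gave a lower bound with exponent $1-D$, and noted that their experiments point to a better upper bound. This leaves open \emph{how many samples are really needed, and for which parameters a vanishing fraction of the nodes is enough}.

We answer both questions. The answer depends on a second divergence, $K=(a-b)\ln(a/b)$. If $D<1<K$, let
\begin{equation}\label{eq:sym}
s=\min_{0<\theta\le1}\frac{1-a-b+a^\theta b^{1-\theta}+a^{1-\theta}b^\theta}{\theta},
\end{equation}
and let $\theta_*$ be the minimizer. Then the partition can be recovered a.a.s. if and only if
\[
\frac{B}{n^{s}(\ln n)^{-1/(2\theta_*)}}\to\infty .
\]
We also find the optimal success probability when this ratio is bounded. If $K=1$, the required fraction of the nodes is $1/2+o(1)$, and if $K<1$ it is $1-o(1)$. The exponent satisfies $s>1-D$, and $s<1-\delta$ wherever \eqref{eq:old} applies. For example, at $a=4.5$ and $b=2$ the earlier exponents are $0.5$ and $0.928$, while $s\approx0.827$.

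We prove these statements for the general SBM with $k$ communities. The algorithm estimates how uncertain each label is and samples the most uncertain nodes, all at once. For the converse, we do not look for a misclassified node, since an adaptive learner might find it. We show that the unsampled nodes, however they were chosen, carry many small uncertainties whose sum limits the posterior probability of the true labeling. The two bounds match, so adapting to earlier answers gives no asymptotic advantage.

\noindent\textbf{Prior work.} The closest work is~\cite{Gadde}, and we know of no later improvement of either of its exponents. Labels revealed independently of the graph move the exact recovery threshold only if all but a polynomially small fraction are revealed~\cite{SN}; see also~\cite{Asadi}. Kushnir and Mirabelli~\cite{KM} proposed a sampling rule based on expected model change. Jamali et al.~\cite{Jamali} described the optimal adaptive policy by a recursion and bounded its performance by R\'enyi entropies of the posterior, without deriving the scaling of the budget. Chien et al.~\cite{Chien} gave sub-linear upper bounds for the geometric block model. In~\cite{YP,Basu} the queries reveal edges rather than labels.

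Several of our tools are borrowed. Sampling the least certain nodes after an initial clustering is the idea of~\cite{Gadde}. The reduction to a test between Poisson degree profiles is due to Abbe and Sandon~\cite{AS}. For a single node, thresholding the posterior is Chow's rejection rule~\cite{Chow}, and the trade-off behind \eqref{eq:sym} is Hoeffding's~\cite{Hoeffding}. Spectral initialization with leave-one-out refinement and alignment follows Gao et al.~\cite{GMZZ}; leave-one-out screening is also used in~\cite{Basu}. The logarithmic factor comes from a tilting estimate of Bahadur--Rao type~\cite{BR}, as used for the SBM without queries by Zhou and Li~\cite{ZL}.

\section{Background and Main Result}

We first fix the model. Throughout, $L=\ln n$, and the model parameters do not depend on $n$.

\begin{definition}[Stochastic Block Model]
Let $k\ge2$, let $\alpha$ be a probability vector on $[k]$ with positive entries, and let $Q$ be a symmetric $k\times k$ matrix with positive entries and distinct rows. The graph $G$ has $N=kn$ nodes with independent labels $\sigma_v\sim\alpha$. Given the labels, nodes with labels $i$ and $j$ are joined independently with probability $W_{ij}=Q_{ij}L/n$. We write $\mu_{i\ell}=k\alpha_\ell Q_{i\ell}$ and $\mu_i=(\mu_{i1},\dots,\mu_{ik})$.
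\end{definition}
The symmetric model has $k=2$, $\alpha=(1/2,1/2)$, $\mu_1=(a,b)$ and $\mu_2=(b,a)$.

\begin{definition}[Active Learning]
An algorithm with budget $B=B(n)\le N$ sees $G$ and samples the labels of at most $B$ nodes. Each choice may depend on $G$, on earlier answers and on private randomness. The algorithm \emph{succeeds} if its output equals $\sigma$ up to a renaming of the communities.
\end{definition}

For $i\ne j$, define
\[
D_{ij}(\theta)=\sum_\ell\Big(\theta\mu_{i\ell}+(1-\theta)\mu_{j\ell}-\mu_{i\ell}^\theta\mu_{j\ell}^{1-\theta}\Big),\qquad
K_{ij}=\sum_\ell\Big(\mu_{i\ell}\ln\frac{\mu_{i\ell}}{\mu_{j\ell}}-\mu_{i\ell}+\mu_{j\ell}\Big).
\]
Let $D=\min_{i\ne j}\max_{\theta\in[0,1]}D_{ij}(\theta)$ be the Chernoff--Hellinger divergence, and let $K=\min_{i\ne j}K_{ij}$. Without samples, exact recovery is possible if $D>1$ and impossible if $D<1$~\cite{AS}. \emph{We assume $D<1$ from now on.}

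Since $D_{ij}''<0$, the function $D_{ij}(\theta)-\theta D_{ij}'(\theta)$ increases strictly from $0$ to $K_{ij}$ on $[0,1]$. Hence, if $K_{ij}>1$, differentiation shows that
\[
s_{ij}=\min_{0<\theta\le1}\frac{1-D_{ij}(\theta)}{\theta}
\]
is attained at a unique $\theta_{ij}\in(0,1)$, and that $s_{ij}=-D_{ij}'(\theta_{ij})<1$.

\begin{definition}[Critical Budget]
If $K>1$, let $s=\max_{i\ne j}s_{ij}$, let $\theta_*=\max\{\theta_{ij}:s_{ij}=s\}$, and put
\[
\beta_n=n^sL^{-1/(2\theta_*)}.
\]
If $K\le1$, put $\beta_n=\rho N$, where
\[
\rho=\sum_i\alpha_i\Pr\big(\text{for some }j\ne i,\ K_{ij}<1\text{ or }(K_{ij}=1\text{ and }\zeta_{ij}>0)\big).
\]
Here $\zeta_{ij}=\sum_\ell g_\ell\sqrt{\mu_{i\ell}}\ln(\mu_{j\ell}/\mu_{i\ell})$, with $g_1,\dots,g_k$ independent standard Gaussians.
\end{definition}
In the first case $0<s<1$, because $D<1$. In the second case $\rho>0$. If no $K_{ij}$ equals $1$, then $\rho$ is just the total weight of the communities $i$ with $\min_{j\ne i}K_{ij}<1$.

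\begin{definition}[Profile and Uncertainty]
The profile $d(v)\in\mathbb Z_{\ge0}^k$ lists the numbers of neighbors of $v$ in the $k$ communities. Let $P_i$ be the mass function of $k$ independent Poisson variables with means $L\mu_{i1},\dots,L\mu_{ik}$. Put $f_i=\alpha_iP_i$ and $f=\sum_if_i$. The uncertainty of a profile $d$ is
\[
u(d)=\min_i\sum_{j\ne i}\frac{f_j(d)}{f(d)}.
\]
Finally, put
\[
H_n(t)=N\sum_df(d)\min\{u(d),t\},\qquad \lambda_n(B)=\sup_{t\ge0}\{H_n(t)-tB\}.
\]
\end{definition}
Informally, $\lambda_n(B)$ is the expected number of errors that remain once the $B$ most uncertain nodes are set aside. The following two theorems are our main result.

\begin{theorem}[Sufficient Condition]\label{th:suf}
Algorithm~\ref{alg} takes only $G$, $k$ and $B$ as input, runs in polynomial time, and chooses all samples before seeing any answer.
\begin{enumerate}
\item If $K>1$, it succeeds with probability at least $e^{-\lambda_n(B)}-o(1)$. This tends to $1$ if $B/\beta_n\to\infty$.
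\item If $K\le1$ and $B\ge(\rho+\epsilon)N$ for a fixed $\epsilon>0$, it succeeds a.a.s.
\end{enumerate}
\end{theorem}

\begin{theorem}[Necessary Condition]\label{th:nec}
Consider any algorithm with budget $B$. It may be adaptive, know $\alpha$ and $Q$, and use unlimited computation.
\begin{enumerate}
\item If $K>1$, it succeeds with probability at most $e^{-\lambda_n(B)}+o(1)$. This tends to $0$ if $B/\beta_n\to0$, and it does not tend to $1$ unless $B/\beta_n\to\infty$.
\item If $K\le1$ and $B\le(\rho-\epsilon)N$ for a fixed $\epsilon>0$, it fails a.a.s.
\end{enumerate}
\end{theorem}

\begin{remark}
For $K>1$ the transition is gradual. By \eqref{eq:Lam} below, the optimal success probability at $B\sim y\beta_n$ is $\exp(-\Theta(y^{-\theta_*/(1-\theta_*)}))+o(1)$. In the symmetric model $K=(a-b)\ln(a/b)$ and $s$ is given by \eqref{eq:sym}. There, $\rho=1/2$ if $K=1$, and $\rho=1$ if $K<1$. When $\rho=1$, sampling every node is asymptotically optimal.
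\end{remark}

Sections~\ref{sec:suf} and~\ref{sec:nec} prove the two theorems. Section~\ref{sec:eval} evaluates them in the symmetric model.

\section{Sufficient Condition}\label{sec:suf}

If the profiles and the parameters were known, we would sample the nodes with the largest $u(d(v))$. We show that both can be estimated so accurately that the success probability is asymptotically unaffected.

The algorithm uses two deterministic subroutines, in which ties are broken by a fixed rule.
\begin{itemize}
\item $\textsc{Cluster}(Y)$ selects $k$ rows of the matrix $Y$ as centers, so as to minimize the sum of squared distances from the rows to their nearest centers. It labels each row by its nearest center. There are at most $N^k$ choices to try.
\item $\textsc{Init}(G)$ computes a best rank-$k$ approximation $A_k$ of the adjacency matrix $A$. It forms the $N\times k$ membership matrix $\hat Z$ of $\textsc{Cluster}(A_k)$ and returns $\textsc{Cluster}(A\hat Z)$.
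\end{itemize}
Let $G^v$ be $G$ with the edges at $v$ erased. The random factors $\xi_v$ below serve to break near-ties. If some step is undefined, the output is arbitrary.

\begin{algorithm}
\caption{Sampling by estimated uncertainty}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Graph $G$, number of communities $k$, budget $B$
\STATE Compute $\hat\sigma=\textsc{Init}(G)$ and $\hat\sigma^v=\textsc{Init}(G^v)$ for every $v$. Rename the classes of each $\hat\sigma^v$ to maximize its agreement with $\hat\sigma$.
\STATE Using $\hat\sigma$, let $\hat\alpha_i$ be the fraction of nodes in class $i$, and let $L\hat\mu_{i\ell}$ be their average number of neighbors in class $\ell$. Define $\hat f_i$ and $\hat u$ from these estimates.
\STATE Let $\hat d(v)$ be the profile of $v$ in $G$ with respect to $\hat\sigma^v$. Put $\tau'_v=\argmax_i\hat f_i(\hat d(v))$.
\STATE Give $v$ the score $\xi_v\hat u(\hat d(v))$, where the $\ln\xi_v$ are independent and uniform on $[0,\kappa]$, with $\kappa=L^{-1/2}$.
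\STATE Sample the $B-k$ nodes of highest score, and one uniformly random representative of each class of $\hat\sigma$.
\STATE Name each class after the label of its representative. Output the observed labels on the sampled nodes and $\tau'$ elsewhere.
\end{algorithmic}
\end{algorithm}

The analysis rests on four propositions. The first two concern only the model and are used again in Section~\ref{sec:nec}. We start by showing that $\beta_n$ is the right scale. Put $h_n(x)=H_n(x/\beta_n)$.

\begin{proposition}\label{pr:H}
If $K>1$, there are constants $c,C>0$ such that, for every fixed $x>0$,
\[
cx^{\theta_*}\le\liminf_n h_n(x)\le\limsup_n h_n(x)\le Cx^{\theta_*}.
\]
If $K\le1$, then $h_n(x)\to x$.
\end{proposition}

\begin{proof}
Let $K>1$ and $t=x/\beta_n\le1$. At a given profile, let $f_{(1)}\ge f_{(2)}$ be the two largest of the $f_i$. Then $\max_{i\ne j}\min\{f_j,tf_i\}=\min\{f_{(2)},tf_{(1)}\}$, and $f\min\{u,t\}$ lies between this number and $k$ times it. So $H_n(t)$ is within constant factors of $\sum_{i\ne j}T_{ij}$, where
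\[
T_{ij}=N\sum_d\min\{f_j(d),tf_i(d)\}.
\]

Fix $i\ne j$ and write $\theta=\theta_{ij}$. Let $\tilde P$ be the product Poisson law with means $L\mu_{i\ell}^\theta\mu_{j\ell}^{1-\theta}$, so that $P_i^\theta P_j^{1-\theta}=n^{-D_{ij}(\theta)}\tilde P$. Put $Y=\ln(tf_i(d)/f_j(d))$. Since $1-D_{ij}(\theta)=\theta s_{ij}$,
\begin{equation}\label{eq:tilt}
T_{ij}=k\alpha_i^\theta\alpha_j^{1-\theta}\,(tn^{s_{ij}})^\theta\;\E_{\tilde P}\min\{e^{-\theta Y},e^{(1-\theta)Y}\}.
\end{equation}
Under $\tilde P$, the variance of $Y$ is a positive constant times $L$, and its mean is
\[
\ln t+\ln(\alpha_i/\alpha_j)-LD'_{ij}(\theta)=\ln(tn^{s_{ij}})+O(1).
\]
Up to a shift, $Y$ is a sum of $\lceil L\rceil$ i.i.d. variables with variance bounded below and bounded third absolute moment. By the Berry--Esseen theorem, its distribution function is uniformly within $O(L^{-1/2})$ of the Gaussian one.

Consequently, every unit interval has probability $O(L^{-1/2})$, and the expectation in \eqref{eq:tilt} is $O(L^{-1/2})$. Also, for a large enough constant $R$, we have $\tilde P(|Y|\le R)=\Omega(L^{-1/2})$ whenever $|\E_{\tilde P}Y|\le\sqrt L$. The expectation is then $\Theta(L^{-1/2})$. None of these constants depends on $x$.

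The upper bound reads
\[
T_{ij}=O\Big(\big(x\,n^{s_{ij}}L^{-1/(2\theta_{ij})}/\beta_n\big)^{\theta_{ij}}\Big),
\]
which tends to $0$ unless $(s_{ij},\theta_{ij})=(s,\theta_*)$. For the remaining pairs the mean of $Y$ is $O(\ln L)$, so $T_{ij}=\Theta(x^{\theta_*})$ for large $n$. This proves the first claim.

Now let $K\le1$. Then $h_n(x)=\sum_i\alpha_i\E_{P_i}\min\{Nu,x/\rho\}$. Under $P_i$,
\[
\ln(Nf_j/f_i)=(1-K_{ij})L+\sqrt L\,\zeta^{(n)}_{ij}+O(1),
\]
where $(\zeta^{(n)}_{ij})_{j\ne i}$ converges in law to $(\zeta_{ij})_{j\ne i}$ by the central limit theorem. Each $\zeta_{ij}$ has positive variance. Since every $K_{ij}>0$, a.a.s. $u=(1+o(1))\sum_{j\ne i}f_j/f_i$. Thus $\min\{Nu,x/\rho\}$ converges in law to $x/\rho$ times the indicator of the event in the definition of $\rho$. Averaging over $i$ gives $h_n(x)\to x$.
\end{proof}

\noindent\textbf{Passing to a subsequence.} For both theorems, it is enough to show that every subsequence has a further subsequence on which the stated bound holds. The functions $h_n$ are concave and nondecreasing, with $h_n(0)=0$. By Proposition~\ref{pr:H} and Helly's selection theorem, we may therefore assume that
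\[
B/\beta_n\to y\in[0,\infty]\qquad\text{and}\qquad h_n\to h\ \text{ pointwise on }[0,\infty).
\]
The limit $h$ is concave and continuous, also at $0$. By monotonicity, the convergence is uniform on bounded intervals. Define
\[
\Lambda(z)=\sup_{x\ge0}\{h(x)-xz\},\qquad\Lambda(\infty)=0.
\]
If $K\le1$, then $h(x)=x$, so $\Lambda(z)=\infty$ for $z<1$ and $\Lambda(z)=0$ for $z>1$. If $K>1$, then
\begin{equation}\label{eq:Lam}
\Lambda(z)=\Theta\big(z^{-\theta_*/(1-\theta_*)}\big)\ \text{ uniformly in }z>0,\qquad\text{and}\qquad\lambda_n(B)\to\Lambda(y).
\end{equation}
The first statement follows from $cx^{\theta_*}\le h(x)\le Cx^{\theta_*}$. As $\Lambda$ is convex, it also shows that $e^{-\Lambda}$ is continuous on $[0,\infty]$. For the second, suppose $0<y<\infty$ and take $x_0$ with $h(x_0)<x_0y$. By concavity, for large $n$ the supremum in $\lambda_n(B)=\sup_x\{h_n(x)-xB/\beta_n\}$ can be restricted to $[0,x_0]$, where the convergence is uniform. The cases $y=0$ and $y=\infty$ follow because $\lambda_n$ is nonincreasing. Note that \eqref{eq:Lam} gives the second sentence of part~1 in each theorem.

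Next we show that the true profiles can be counted as if they were independent. Call $\sigma$ \emph{typical} if each community $i$ has size within $n^{2/3}$ of $\alpha_iN$. This holds a.a.s. Write $|d|=\sum_\ell d_\ell$. By the Chernoff bound, there is a constant $C_0$ such that
\[
\mathcal T=\{d:|d|\le C_0L\}
\]
has probability at least $1-n^{-3}$ under each $P_i$, and under the law of $d(v)$ given any $\sigma$. In particular, a.a.s. all degrees are at most $C_0L$.

We need two elementary estimates. Suppose $X$ has independent coordinates $X_\ell\sim\mathrm{Bin}(m_\ell,W_{i\ell})$ with $m_\ell=\alpha_\ell N(1+O(L^{-2}))$. Then, uniformly in $d\in\mathcal T$,
\begin{equation}\label{eq:poi}
\Pr(X=d)=(1+O(1/L))P_i(d).
\end{equation}
Indeed, on this range each binomial mass is within a factor $1+O(L^2/n)$ of the Poisson mass with the same mean, and that mean is $L\mu_{i\ell}(1+O(L^{-2}))$. Secondly, lowering $d_\ell$ by one multiplies $P_i(d)$ by $d_\ell/(L\mu_{i\ell})$. So there is a constant $C_1$ with
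\begin{equation}\label{eq:shift}
P_i(d-z)\le C_1^{|z|}P_i(d)\qquad(d\in\mathcal T,\ z\in\mathbb Z_{\ge0}^k).
\end{equation}

Let $\Pr_0$ and $\E_0$ refer to a triple $(i,d,\xi)$ in which $(i,d)$ has mass function $f_i(d)$, and $\xi$ is an independent copy of $\xi_v$.

\begin{proposition}\label{pr:count}
Let $\phi=\phi_n$ be a deterministic function of triples with values in $[0,1]$. Put $\Phi=\sum_v\phi(\sigma_v,d(v),\xi_v)$ and $\bar\Phi=N\E_0\phi$.
\begin{enumerate}
\item If $\bar\Phi\to\infty$, then $\Phi/\bar\Phi\to1$ in probability.
\item If $\phi$ is an indicator and $\bar\Phi=O(1)$, then $\Pr(\Phi=0)=e^{-\bar\Phi}+o(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may set $\phi=0$ for $d\notin\mathcal T$. This changes $\bar\Phi$ by $o(1)$ and a.a.s. leaves $\Phi$ unchanged. Condition on a typical $\sigma$, and fix $r$ distinct nodes, where $r$ is a constant.

Given the edges among these nodes, their profiles are independent vectors as in \eqref{eq:poi}, shifted by bounded amounts. With probability $1-O(L/n)$ there are no such edges and no shifts. Otherwise, \eqref{eq:shift} shows that the shifts cost at most a constant factor. Hence, uniformly on $\mathcal T^r$, the joint mass function of the profiles is $1+o(1)$ times the product of the corresponding $P_{\sigma_v}$.

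There are $(1+o(1))\prod_j(\alpha_{i_j}N)$ ordered tuples of distinct nodes with labels $i_1,\dots,i_r$. Therefore
\[
\E\Big[\sum_{v_1,\dots,v_r\text{ distinct}}\ \prod_{j=1}^r\phi(\sigma_{v_j},d(v_j),\xi_{v_j})\ \Big|\ \sigma\Big]=(1+o(1))\bar\Phi^r.
\]
Taking $r=1,2$ shows that $\Phi$ has conditional mean $(1+o(1))\bar\Phi$ and conditional variance $o(\bar\Phi^2)+O(\bar\Phi)$. Part~1 follows from Chebyshev's inequality. In part~2, the display gives the factorial moments of $\Phi$. So $\Phi$ has a Poisson limit along every subsequence on which $\bar\Phi$ converges, with the limit of $\bar\Phi$ as its mean.
\end{proof}

We turn to the estimates made by the algorithm. We use the following result of Lei and Rinaldo~\cite[Theorem~5.2]{LR}. Let $A$ be the adjacency matrix of a graph on $N$ nodes with independent edges, each of probability at most $\bar d/N$, where $\bar d\ge c_0\ln N$. Then for every $r>0$, the spectral norm satisfies $\|A-\E A\|\le C(r,c_0)\sqrt{\bar d}$ with probability at least $1-N^{-r}$.

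In the analysis, we name the classes of $\hat\sigma$ so as to maximize its agreement with $\sigma$.

\begin{proposition}\label{pr:init}
There is a constant $C_2$ such that a.a.s. the following hold.
\begin{enumerate}
\item Each of the $N+1$ labelings $\hat\sigma$ and $\hat\sigma^v$ differs from $\sigma$ on at most $C_2N/L^2$ nodes.
\item $|\ln(\hat f_i(d)/f_i(d))|\le C_2/L$ for all $i$ and all $d\in\mathcal T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Condition on a typical $\sigma$. We first record a property of \textsc{Cluster}. Suppose that the points $c_1,\dots,c_k$ are at mutual distances at least $\Gamma$, and that the rows $y_v$ of the input satisfy
\[
\mathcal E:=\sum_v\|y_v-c_{\sigma_v}\|^2=o(N\Gamma^2).
\]
Then, up to renaming, every $v$ with $\|y_v-c_{\sigma_v}\|\le\Gamma/4$ is labeled correctly. To see this, select from each community $i$ the row closest to $c_i$. This choice has cost at most $4\mathcal E$. So, if $\hat c(v)$ is the center that \textsc{Cluster} assigns to $v$, then $\sum_v\|\hat c(v)-c_{\sigma_v}\|^2\le10\mathcal E$. Every community has $\Theta(N)$ nodes, so each $c_i$ is within $o(\Gamma)$ of a selected center. This matches the $k$ centers with the $k$ points $c_i$, and the property follows.

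Let $\bar A_{vw}=W_{\sigma_v\sigma_w}$. This matrix has rank at most $k$ and differs from $\E[A\mid\sigma]$ only on the diagonal. A.a.s.,
\begin{itemize}
\item all degrees are at most $C_0L$;
\item $\|A-\bar A\|=O(\sqrt L)$;
\item all but $N/L^2$ nodes satisfy $\|d(v)-L\mu_{\sigma_v}\|\le L^{2/3}$.
\end{itemize}
The last statement follows from Markov's inequality, since by the Chernoff bound each node violates it with probability $e^{-\Omega(L^{1/3})}$. Erasing the edges at one node changes $A$ by at most $\sqrt{C_0L}$ in norm, and changes every other profile by at most one. So the three statements hold, with larger constants, for all the graphs $G^v$ at once. The next two paragraphs are deterministic and apply to each of these graphs.

The matrix $A_k-\bar A$ has rank at most $2k$ and norm at most $2\|A-\bar A\|$. Thus $\|A_k-\bar A\|_F^2=O(L)$. The $k$ distinct rows of $\bar A$ have separation $\Gamma^2=\Theta(L^2/n)$. So the first call of \textsc{Cluster} makes at most $16\mathcal E/\Gamma^2=O(n/L)$ errors. After permuting the columns of $\hat Z$, which does not affect the second call, we have $\|\hat Z-Z\|_F^2=O(n/L)$, where $Z$ is the true membership matrix.

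For the second call, take $c_i=L\mu_i$ and $\Gamma=\Theta(L)$, and write
\[
A\hat Z=AZ+(A-\bar A)(\hat Z-Z)+\bar A(\hat Z-Z).
\]
The rows of $AZ$ are the profiles. The second term has squared Frobenius norm $O(n)$, so only $O(n/L^2)$ of its rows are longer than $\Gamma/8$. Every row of the third term has norm $O(1)$. Hence $\mathcal E=O(nL^{4/3})=o(N\Gamma^2)$, and all but $O(n/L^2)$ rows are within $\Gamma/4$ of $c_{\sigma_v}$.

So each of the $N+1$ labelings has $O(n/L^2)$ errors up to renaming. Since the communities have linear size, Step~1 gives all of them the same names. This proves part~1.

The sum $\sum_{v:\sigma_v=i}d_\ell(v)$ has mean $\alpha_iNL\mu_{i\ell}(1+O(n^{-1/3}))$ and variance $O(nL)$. Relabeling $O(n/L^2)$ nodes of degree $O(L)$ changes it by $O(n/L)$. Hence a.a.s. all $\hat\alpha_i$ and $\hat\mu_{i\ell}$ have relative error $O(L^{-2})$. Part~2 now follows from
\[
\ln\frac{\hat f_i(d)}{f_i(d)}=\ln\frac{\hat\alpha_i}{\alpha_i}+\sum_\ell\Big(d_\ell\ln\frac{\hat\mu_{i\ell}}{\mu_{i\ell}}-L(\hat\mu_{i\ell}-\mu_{i\ell})\Big).\qedhere
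\]
\end{proof}

The next proposition shows that wrongly estimated profiles contribute little to any event, however rare it is.

\begin{proposition}\label{pr:transfer}
Let $\mathcal A=\mathcal A_n$ be a deterministic set of triples. A.a.s., at most $L^{-1/2}N\Pr_0(\mathcal A)$ nodes satisfy both $\hat d(v)\ne d(v)$ and $(\sigma_v,\hat d(v),\xi_v)\in\mathcal A$.
\end{proposition}

\begin{proof}
Condition on a typical $\sigma$. Let $\tilde\sigma^v$ be $\textsc{Init}(G^v)$ renamed to maximize agreement with $\sigma$, and let $\tilde d(v)$ be the profile of $v$ with respect to it. Call $v$ \emph{good} if $\tilde\sigma^v$ has at most $C_2N/L^2$ errors. By Proposition~\ref{pr:init}, a.a.s. every node is good and has $\hat d(v)=\tilde d(v)\in\mathcal T$.

Fix $v$, and condition also on a value of $G^v$ for which $v$ is good. This determines $\tilde\sigma^v$ and does not affect the edges at $v$. Write $\tilde d(v)=X+X'$, where $X$ counts the correctly labeled neighbors and $X'$ counts the others. These vectors are independent, and $X$ satisfies \eqref{eq:poi} with $i=\sigma_v$. Moreover, $|X'|$ is a sum of independent Bernoulli variables with total mean $O(1/L)$, so $\Pr(|X'|=r)\le(O(1/L))^r/r!$.

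If $X'=0$, then $\tilde d(v)=d(v)$. So for $d\in\mathcal T$, \eqref{eq:poi} and \eqref{eq:shift} give
\[
\Pr\big(\tilde d(v)=d,\ \tilde d(v)\ne d(v)\big)\le2P_{\sigma_v}(d)\sum_{r\ge1}C_1^r\Pr(|X'|=r)=O(1/L)\,P_{\sigma_v}(d).
\]
Sum over $d$ and $v$, using the independence of $\xi_v$. The expected number of good nodes with $\tilde d(v)\in\mathcal T$, $\tilde d(v)\ne d(v)$ and $(\sigma_v,\tilde d(v),\xi_v)\in\mathcal A$ is then $O(1/L)N\Pr_0(\mathcal A)$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:suf}]
If $K>1$ and $y=0$, there is nothing to prove, by \eqref{eq:Lam}. Otherwise fix $y'\in(0,y)$, taking $y'>1$ in part~2. In both parts there is an $x_0>0$ with $h(x_0)<x_0y'$. We show that the success probability is at least $e^{-\Lambda(y')}-o(1)$. This gives part~2 directly, and part~1 on letting $y'\uparrow y$.

\emph{The threshold.} Under $\Pr_0$, the variable $U=\xi u(d)$ is positive and has no atoms. For large $n$ we have $y'\beta_n<B\le N$, so we can choose $t>0$ with $N\Pr_0(U>t)=y'\beta_n$. Put $x=t\beta_n$. Then
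\begin{equation}\label{eq:split}
xy'+N\E_0[U\mathbf 1\{U\le t\}]=N\E_0\min\{U,t\}\le e^\kappa h_n(x).
\end{equation}
In particular, $h_n(x)/x\ge e^{-\kappa}y'$. Since $h_n(x)/x$ is nonincreasing in $x$, this forces $x\le x_0$ for large $n$. Hence $t\to0$.

Put $\eta=2C_2/L$. By Proposition~\ref{pr:init} and the definition of $u$, a.a.s. $|\ln(\hat u/u)|\le\eta$ on $\mathcal T$. Define
\[
\mathcal A_1=\{U>t\},\qquad\mathcal A_2=\{U\le te^{2\eta},\ i\ne\argmax\nolimits_jf_j(d)\},
\]
with ties broken by a fixed rule.

\emph{The uncertain nodes are sampled.} A node with score above $te^\eta$ has $(\sigma_v,\hat d(v),\xi_v)\in\mathcal A_1$. By Propositions~\ref{pr:count} and~\ref{pr:transfer}, a.a.s. there are at most $(1+o(1))y'\beta_n\le B-k$ such nodes. They are therefore all sampled.

An unsampled node thus has $\xi_vu(\hat d(v))\le te^{2\eta}=o(1)$. At such a profile one $f_j$ dominates the others, so the $f_j$ and the $\hat f_j$ have the same maximizer. Consequently, an unsampled node with $\tau'_v\ne\sigma_v$ has $(\sigma_v,\hat d(v),\xi_v)\in\mathcal A_2$.

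\emph{The remaining errors.} Under $\Pr_0$ and given $d$, the label differs from the maximizer with probability $u(d)$. Since $u\le U$,
\[
N\Pr\nolimits_0(\mathcal A_2)\le N\E_0[U\mathbf 1\{U\le t\}]+N\E_0[u\mathbf 1\{t<U\le te^{2\eta}\}].
\]
By \eqref{eq:split} and uniform convergence on $[0,x_0]$, the first term is at most $\Lambda(y')+o(1)$. The event in the second term has probability at most $2\eta/\kappa$ given $d$, and it requires $u\le2t$. So that term is at most $(4\eta/\kappa)h_n(x_0)=o(1)$.

By Proposition~\ref{pr:count}, with probability at least $e^{-\Lambda(y')}-o(1)$ no node has $(\sigma_v,d(v),\xi_v)\in\mathcal A_2$. The bound of Proposition~\ref{pr:transfer} for $\mathcal A_2$ is less than one for large $n$, so the same holds with $\hat d(v)$ in place of $d(v)$. Then $\tau'$ is correct on all unsampled nodes. Finally, by Proposition~\ref{pr:init}, a.a.s. $\hat\sigma$ is correct at all $k$ representatives, so Step~6 names the classes correctly.
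\end{proof}

\section{Necessary Condition}\label{sec:nec}

We keep the subsequence chosen in Section~\ref{sec:suf}. With $k$ more samples, one from each output class, an algorithm that finds the partition also finds $\sigma$ itself. We may also fix the best value of its private randomness. It is therefore enough to bound $\Pr(\tau=\sigma)$, where $\tau$ is the output of a deterministic algorithm that samples a set $S$ of at most $B+k$ nodes.

Let $w(\sigma')$ be the joint probability of the labeling $\sigma'$ and the observed graph. Define
\[
\Xi=\sum_{\sigma':\ \sigma'=\sigma\text{ on }S}\frac{w(\sigma')}{w(\sigma)}.
\]

\begin{proposition}\label{pr:post}
For every $z>0$, $\Pr(\tau=\sigma)\le1/z+\Pr(\Xi<z)$.
\end{proposition}

\begin{proof}
Fix $G$. By induction on the queries, the labelings that produce the same queries and answers as $\sigma$ are exactly those that agree with $\sigma$ on $S$. So $1/\Xi$ is the posterior probability of the true labeling, given $G$ and the answers. These data also determine $\tau$. The event $\{\tau=\sigma,\ \Xi\ge z\}$ requires $\sigma$ to equal this one labeling, and requires that labeling to have posterior probability at most $1/z$. Its conditional probability is therefore at most $1/z$.
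\end{proof}

We bound $\Xi$ from below by changing a few labels at pairwise non-adjacent nodes.

\begin{proposition}\label{pr:flip}
Fix $m$. Suppose that $\sigma$ is typical and all degrees are at most $C_0L$. Uniformly over independent sets $J$ of $G$ with $|J|\le m$,
\[
\sum_{\sigma':\ \{v:\sigma'_v\ne\sigma_v\}=J}\frac{w(\sigma')}{w(\sigma)}\ge(1-o(1))\prod_{v\in J}u(d(v)).
\]
\end{proposition}

\begin{proof}
Consider one term of the sum. The pairs inside $J$ are non-edges and contribute a factor $1+O(L/n)$. Let $v\in J$ have $\sigma_v=i$ and $\sigma'_v=j$. Its prior and its pairs with nodes outside $J$ contribute
\[
\frac{\alpha_j}{\alpha_i}\prod_\ell\Big(\frac{\mu_{j\ell}}{\mu_{i\ell}}\Big)^{d_\ell(v)}\Big(\frac{1-W_{j\ell}}{1-W_{i\ell}}\Big)^{\alpha_\ell N+O(n^{2/3})}=(1+o(1))\frac{f_j(d(v))}{f_i(d(v))}.
\]
Now sum over the new labels and use $\sum_{j\ne i}f_j/f_i\ge\sum_{j\ne i}f_j/f\ge u$.
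\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nec}]
We show that $\limsup\Pr(\tau=\sigma)\le e^{-\Lambda(y)}$. This gives part~1 by \eqref{eq:Lam}. It gives part~2 because there $y<1$ and $\Lambda(y)=\infty$.

We may assume $\Lambda(y)>0$, so that $y<\infty$. Fix $0<\lambda<\Lambda(y)$, and fix $x>0$ with $h(x)-xy>\lambda$. Put $t=x/\beta_n$, and give node $v$ the weight $\omega_v=\min\{u(d(v)),t\}$.

Proposition~\ref{pr:count} applies to $\phi=\min\{u,t\}/t$, since $\bar\Phi=h_n(x)/t\to\infty$. It shows that $\sum_v\omega_v\to h(x)$ in probability. Each sample removes weight at most $t$. Hence, however $S$ was chosen, a.a.s.
\[
\sum_{v\notin S}\omega_v\ge\sum_v\omega_v-t(B+k)\ge h(x)-xy-o(1).
\]

Fix $m$, and build an ordered independent set of $r\le m$ unsampled nodes, one node at a time. A.a.s., at every step the earlier nodes and their neighbors have total weight at most $m(C_0L+1)t$. This is $o(1)$, because $\beta_n$ grows polynomially in $n$. So the nodes still available always have total weight at least $\lambda$, and
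\[
\sum_{\substack{J\text{ independent},\ |J|=r\\J\cap S=\emptyset}}\ \prod_{v\in J}\omega_v\ge\frac{\lambda^r}{r!}.
\]
By Proposition~\ref{pr:flip}, a.a.s. $\Xi\ge(1-o(1))\sum_{r=0}^m\lambda^r/r!$. Proposition~\ref{pr:post} then gives
\[
\limsup_n\Pr(\tau=\sigma)\le\Big(\sum_{r=0}^m\frac{\lambda^r}{r!}\Big)^{-1}.
\]
Let $m\to\infty$, and then let $\lambda\uparrow\Lambda(y)$.
\end{proof}

\section{Evaluation of the Bounds}\label{sec:eval}

We return to the symmetric model, with $D<1$ and $\gamma=\ln(a/b)$. We first check that both exponents of~\cite{Gadde} are strictly improved.

\begin{proposition}
If $K>1$, then $1-D<s\le2(1-D)$. If $4\Delta>z_0$, then $K>1$ and $s<1-\delta$.
\end{proposition}

\begin{proof}
We have $s\ge(1-D)/\theta_*>1-D$. Taking $\theta=1/2$ in \eqref{eq:sym} gives $s\le2(1-D)$.

Let $I(x)=\sup_{\theta\in\mathbb R}\{D_{12}(\theta)-\theta\gamma x\}$. This is the Cram\'er rate function of the difference of independent Poisson variables with means $a$ and $b$. It decreases strictly to $0$ on $(-\infty,2\Delta]$, and it satisfies Bernstein's bound
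\[
I(2\Delta-z)\ge\frac{z^2}{4M+2z/3}\qquad(z\ge0).
\]
The symmetry $D_{12}(\theta)=D_{12}(1-\theta)$ gives $I(-x)=I(x)+\gamma x$.

Put $x_1=z_0-2\Delta$, so that the hypothesis $4\Delta>z_0$ reads $x_1<2\Delta$. Bernstein's bound at $z=z_0$ gives $I(-x_1)\ge1$. Hence $K=I(-2\Delta)>I(-x_1)\ge1$. The concave function $D_{12}(\theta)+\theta s$ is stationary at $\theta_*$, where it equals $1$. So $I(-s/\gamma)=1$, which implies $s/\gamma\le x_1$. With $z=4\Delta-z_0$, we conclude that
\[
1-s=I(s/\gamma)\ge I(x_1)\ge\frac{z^2}{4M+2z/3}>\frac{z^2}{4M+2z}=\delta.\qedhere
\]
\end{proof}

Table~\ref{tab} evaluates the formulas over the parameter range used in the experiments of~\cite{Gadde}. The first row shows that sub-linear budgets also suffice outside the region $4\Delta>z_0$.

\begin{table}[ht]
\centering
\caption{Exponents for $b=2$, computed from \eqref{eq:old} and \eqref{eq:sym}}\label{tab}
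\begin{tabular}{ccccc}
\hline
$D$&$K$&lower bound $1-D$&true exponent $s$&upper bound $1-\delta$\\
\hline
0.3&1.21&0.7&0.990&not applicable\\
0.4&1.62&0.6&0.929&0.981\\
0.5&2.03&0.5&0.827&0.928\\
0.6&2.44&0.4&0.697&0.856\\
\hline
\end{tabular}
\end{table}

In this model the optimal success probability $e^{-\lambda_n(B)}+o(1)$ can be made explicit, including the constants, for all $B=\Theta(\beta_n)$.

\begin{proposition}
Let $K>1$. Write $\theta=\theta_*$, $\nu=a^\theta b^{1-\theta}+a^{1-\theta}b^\theta$ and $F_n=\sqrt{2/(\pi\nu)}\,\beta_n^\theta$. The function $\lambda_n$ is linear between consecutive points of a sequence $B_1<B_2<\cdots$. For integers $m=\gamma^{-1}\ln\beta_n+O(1)$,
\[
B_m\sim\frac{F_ne^{(1-\theta)\gamma m}}{e^{(1-\theta)\gamma}-1},\qquad\lambda_n(B_m)\sim\frac{F_ne^{-\theta\gamma m}}{1-e^{-\theta\gamma}}.
\]
\end{proposition}

\begin{proof}
Let $q_r=P_2(d_1-d_2=r)$. For $r\ge1$, the profiles with $|d_1-d_2|=r$ have total $f$-mass $(1+e^{\gamma r})q_r$ and uncertainty $u_r=1/(1+e^{\gamma r})$. Put
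\[
B_m=Nq_0+N\sum_{1\le r<m}(1+e^{\gamma r})q_r.
\]
At $t=u_m$, the concave function $H_n$ has right slope $B_m$ and left slope $B_{m+1}$. So for $B\in[B_m,B_{m+1}]$ the supremum defining $\lambda_n(B)$ is attained at $u_m$, and
\[
\lambda_n(B)=N\sum_{r\ge m}q_r-u_m(B-B_m).
\]
With $\tilde P$ as in \eqref{eq:tilt} for $(i,j)=(1,2)$, we have $Nq_r=2n^{\theta s}e^{-\theta\gamma r}\tilde P(d_1-d_2=r)$. Under $\tilde P$, the difference $d_1-d_2$ has mean $sL/\gamma=m+O(\ln L)$ and variance $\nu L$. By the local central limit theorem, $Nq_r\sim F_ne^{-\theta\gamma r}$ for $r=m+O(1)$, and $Nq_r=O(F_ne^{-\theta\gamma r})$ for all $r$. Summing the two geometric series by dominated convergence gives the claim.
\end{proof}

\section{Conclusion}

We determined how many labels must be sampled for exact recovery below the clustering threshold. The Chernoff--Hellinger divergence $D$ decides whether samples are needed at all, and the Kullback--Leibler divergence $K$ decides whether a vanishing fraction of the nodes is enough. For $K>1$ we found the optimal success probability at every budget, and for $K\le1$ we found the critical fraction $\rho$. In both cases one batch of samples, chosen in polynomial time, matches every adaptive strategy. Our results do not describe budgets within $o(N)$ of $\rho N$. Other open directions are noisy answers, zero entries in $Q$, and a number of communities that grows with $n$.

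\begin{thebibliography}{99}
\bibitem{HLL} P. W. Holland, K. B. Laskey, and S. Leinhardt, ``Stochastic blockmodels: First steps,'' \emph{Social Networks}, vol.~5, 1983.
\bibitem{ABH} E. Abbe, A. S. Bandeira, and G. Hall, ``Exact recovery in the stochastic block model,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{MNS} E. Mossel, J. Neeman, and A. Sly, ``Consistency thresholds for the planted bisection model,'' in \emph{Proc. STOC}, 2015.
\bibitem{Gadde} A. Gadde, E. En Gad, S. Avestimehr, and A. Ortega, ``Active learning for community detection in stochastic block models,'' in \emph{Proc. ISIT}, 2016, arXiv:1605.02372.
\bibitem{SN} H. Saad and A. Nosratinia, ``Community detection with side information: Exact recovery under the stochastic block model,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~12, 2018.
\bibitem{Asadi} A. R. Asadi, A. Davoodi, R. Javadi, and F. Parvaresh, ``Exact recovery in the data block model,'' arXiv:2602.05852, 2026.
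\bibitem{KM} D. Kushnir and B. Mirabelli, ``Active community detection with maximal expected model change,'' in \emph{Proc. AISTATS}, 2020.
\bibitem{Jamali} V. Jamali, A. Tulino, J. Llorca, and E. Erkip, ``R\'enyi entropy bounds on the active learning cost-performance tradeoff,'' arXiv:2002.02025, 2020.
\bibitem{Chien} E. Chien, A. M. Tulino, and J. Llorca, ``Active learning in the geometric block model,'' in \emph{Proc. AAAI}, 2020.
\bibitem{YP} S.-Y. Yun and A. Prouti\`ere, ``Optimal sampling and clustering in the stochastic block model,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{Basu} S. Basu, M. Mukherjee, L. Oettershagen, and S. Thejaswi, ``Query-limited community recovery in stochastic block models,'' arXiv:2606.02055, 2026.
\bibitem{AS} E. Abbe and C. Sandon, ``Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery,'' in \emph{Proc. FOCS}, 2015.
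\bibitem{Chow} C. K. Chow, ``On optimum recognition error and reject tradeoff,'' \emph{IEEE Trans. Inf. Theory}, vol.~16, 1970.
\bibitem{Hoeffding} W. Hoeffding, ``Asymptotically optimal tests for multinomial distributions,'' \emph{Ann. Math. Statist.}, vol.~36, 1965.
\bibitem{GMZZ} C. Gao, Z. Ma, A. Y. Zhang, and H. H. Zhou, ``Achieving optimal misclassification proportion in stochastic block models,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2017.
\bibitem{BR} R. R. Bahadur and R. Ranga Rao, ``On deviations of the sample mean,'' \emph{Ann. Math. Statist.}, vol.~31, 1960.
\bibitem{ZL} Z. Zhou and P. Li, ``Non-asymptotic Chernoff lower bound and its application to community detection in stochastic block model,'' arXiv:1812.11269.
\bibitem{LR} J. Lei and A. Rinaldo, ``Consistency of spectral clustering in stochastic block models,'' \emph{Ann. Statist.}, vol.~43, 2015.
\end{thebibliography}

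\end{document}
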